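\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rp}{\R_{\geq 0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{problem}{Open problem}

\begin{document}

\title{\bf On the output stabilization of linear systems with persistently excited actuator and sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-input single-output systems $\dot x=Ax+\al(t)bu$, $y=\beta(t)c^Tx$, with $(A,b,c)$ controllable and observable. The gains $\al$ and $\beta$ are unknown, take values in $[0,1]$, and have integral at least $\mu$ over every interval of length $T$. Any deterministic causal controller is allowed. When one gain is identically equal to one, output stabilization is possible for all $0<\mu\le T$ as soon as the spectrum of $A$ lies in the closed left half-plane. When both are unknown, we prove that it is possible for all $0<\mu\le T$ if and only if the eigenvalues of $A$ have negative real part, except possibly for a zero eigenvalue of multiplicity at most two. Thus the double integrator can always be stabilized, whereas, for suitable $T$ and $\mu$, no controller stabilizes the harmonic oscillator or the triple integrator.
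\end{abstract}

\section{Introduction}

This paper takes up the study of persistently excited (PE) linear systems begun in \cite{CCLS,CS}, and asks what happens when the measurement is as unreliable as the actuation. The systems in question are
\begin{equation}\label{sys}
\dot x=Ax+\al(t)bu,\qquad y=\beta(t)c^Tx,
\end{equation}
with $x\in\R^n$ and $u,y\in\R$. Each of $\al$ and $\beta$ belongs to the class $\G(T,\mu)$ of signals with values in $[0,1]$ whose integral over every interval of length $T$ is at least $\mu$. The controller knows $A,b,c,T,\mu$ and observes $y$. It does not know when, or how strongly, the actuator and the sensor work, and they need not work at the same time.

We first recall what is known when the whole state is measured exactly. Chaillet, Chitour, Lor\'ia and Sigalotti \cite{CCLS} found linear feedbacks, valid for all $\al\in\G(T,\mu)$, for neutrally stable systems and for the double integrator. Chitour and Sigalotti \cite{CS} extended this to all controllable single-input pairs with spectrum in the closed left half-plane, with no restriction on $T$ and $\mu$. Later work concerns convergence rates \cite{CCS,CMS} and delayed feedback \cite{M}.

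Gains in the measurement have been considered under other assumptions. For smooth PE gains that are known to the designer, controllers and observers are given in \cite{SA}. Sensor gains that are unknown but bounded away from zero are treated, for triangular systems, in \cite{CQSL,LYK}. For random gains, it is known that separation of estimation and control fails when control packets are lost without acknowledgment \cite{SSFPS}, and that multiplicative observation noise prevents the stabilization of sufficiently unstable scalar systems \cite{DPRZ}. To our knowledge, stabilizability with two unknown PE gains has not been studied.

Our question is for which $(A,b,c)$ system \eqref{sys} can be stabilized whatever $T$ and $\mu$ are. If only one gain is present, the spectral condition of \cite{CS} remains sufficient (Proposition~\ref{one}), and one might expect the same with two. The answer is different. For a controllable and observable triple, stabilization is possible for all $T$ and $\mu$ \emph{if and only if $A$ has no eigenvalue in the closed right half-plane other than $0$, with multiplicity at most two} (Corollary~\ref{char}). The negative half covers all deterministic causal controllers, which may be nonlinear, discontinuous, time-varying and of infinite memory. It remains true, for suitable $T$ and $\mu$, when the controller knows the initial state and the mean of $\beta$ over every interval of length $T$ is at least any prescribed $r<1$ (Theorem~\ref{neg}). In particular, the harmonic oscillator, which under state feedback has one gain valid for all PE signals \cite{CCLS}, is now harder to stabilize than the double integrator.

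A few words on the methods. The averaging arguments of \cite{CS} analyze a given feedback and cannot exclude all controllers. We instead let the controller respond to reference signals, and then replace these by other signals that give the same output but a worse state. Postponing the choice of the uncertainty in this way is a familiar device in lower bounds for adaptive control, see \cite{XG}. The difficulty here is that the drift has no exponential growth to exploit, while a change of $\al$ is amplified polynomially by the Jordan blocks and may show up in the output much later. Lemma~\ref{hide} overcomes this by letting small changes at early times mask a large change at a late time.

Section~\ref{s2} contains the definitions and three lemmas. Stabilizers are constructed in Section~\ref{s3}, and the obstructions are proved in Section~\ref{s4}. Section~\ref{s5} lists some questions left open.

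\section{Notations and definitions}\label{s2}

Throughout, $(A,b)$ is controllable and $(A,c^T)$ is observable. Multiplicities of eigenvalues are algebraic. If $I$ is a compact interval and $t\in I$, then $\delta_I(t)$ is the distance from $t$ to the nearer endpoint of $I$.

\begin{deff}[PE signal]
For $0<\mu\le T$, $\G(T,\mu)$ is the set of measurable $\al:\Rp\to[0,1]$ such that $\int_t^{t+T}\al\ge\mu$ for all $t\ge0$.
\end{deff}

\begin{deff}[controller, output stabilizer]
A \emph{controller} is a map $\Gamma:L^\infty_{\rm loc}(\Rp)\to L^1_{\rm loc}(\Rp)$ such that, for every $t$, the restriction of $\Gamma y$ to $[0,t]$ depends only on that of $y$. A \emph{closed-loop solution} is a solution of \eqref{sys} with $u=\Gamma y$.

We say that $\Gamma$ \emph{stabilizes} \eqref{sys} over a set of pairs $(\al,\beta)$ if there are $C,\gamma>0$ such that, for each of these pairs and each $x(0)$, the closed-loop solution exists, is unique, and satisfies
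$$\|x(t)\|+|u(t)|\le Ce^{-\gamma t}\|x(0)\|\quad\text{for almost every }t\ge0.$$
If the set is $\G(T,\mu)\times\G(T,\mu)$, we call $\Gamma$ a \emph{$(T,\mu)$-output stabilizer}.
\end{deff}

The following result is used only in Proposition~\ref{one}.

\begin{thm}[{\cite[Theorem 3.2]{CS}}]\label{CSthm}
If $(A,b)$ is controllable, the eigenvalues of $A$ have non-positive real part, and $0<\mu\le T$, then there are $K\in\R^n$ and $C,\gamma>0$ such that, for all $\al\in\G(T,\mu)$, the transition matrix of $\dot x=(A-\al bK^T)x$ satisfies $\|\Phi(t,s)\|\le Ce^{-\gamma(t-s)}$ for $t\ge s\ge0$.
\end{thm}

The next two lemmas are standard sublevel estimates.

\begin{lemma}\label{obs}
For all $S,\kappa>0$ there is $\eta_0>0$ such that, for every $x\in\R^n$, the set $\{t\in[0,S]:|c^Te^{At}x|<\eta_0\|x\|\}$ has measure at most $\kappa$.
\end{lemma}
\begin{proof}
Otherwise, by compactness of the unit sphere, there is a unit vector $x$ such that $\{t\in[0,S]:|c^Te^{At}x|\le\eps\}$ has measure at least $\kappa$ for every $\eps>0$. The analytic function $c^Te^{At}x$ then vanishes identically, against observability.
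\end{proof}

\begin{lemma}\label{low}
Let $f\in C^j(I)$, $j\ge0$. Assume that $|f^{(j)}|\ge\kappa>0$ on $I$ and that none of $f,\dots,f^{(j-1)}$ vanishes in the interior of $I$. Then
$$|f(t)|+|f^{(j)}(t)|\ge\frac{\kappa}{2^jj!}(1+\delta_I(t))^j,\qquad t\in I.$$
\end{lemma}
\begin{proof}
It suffices to show that $|f|\ge\kappa\delta_I^j/j!$, which is clear for $j=0$. For $j\ge1$, $f$ is monotone and of constant sign, so $|f(t)|$ is at least the integral of $|f'|$ between $t$ and one of the endpoints. By induction this is at least $\int_0^{\delta_I(t)}\kappa s^{j-1}/(j-1)!\,ds$.
\end{proof}

The third lemma produces an input for a chain of $d+1$ integrators which shifts the last coordinate by one, while the other coordinates stay small near the endpoints of $I$. The input has a bounded density with respect to a prescribed measure, and the negative part of the density is exponentially small in the available mass.

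\begin{lemma}\label{hide}
Let $d\ge0$ and $N\ge1$ be integers and set $C_d=1+(d+1)2^d$. Let $m$ be a finite positive Borel measure on $I=[t',t'']$ with $m(I)\ge d(N+1)+2$. Then there are $t_*\in I$ and a Borel function $\vartheta:I\to[-2^{d-N},2^d]$, vanishing on $(t_*,t'']$, such that $\int\vartheta\,dm=1$, $\int|\vartheta|\,dm\le C_d$ and
\begin{equation}\label{mom}
\Big|\int_{[t',t]}(t-s)^l\vartheta(s)\,dm(s)\Big|\le C_d\,\delta_I(t)^l,\qquad 0\le l\le d,\quad t'\le t\le t_*.
\end{equation}
\end{lemma}
\begin{proof}
Let $s:[0,m(I)]\to I$ be the quantile function of $m$. It is non-decreasing and carries Lebesgue measure to $m$. We choose a function $g$ on $[0,m(I)]$ and define $\vartheta\,dm$ as the image of $g(\xi)\,d\xi$ under $s$. Then $\vartheta$ inherits the upper, lower and $L^1$ bounds of $g$.

If $s(1)\le(t'+t'')/2$, take $g=1_{[0,1]}$ and $t_*=s(1)$. In \eqref{mom} we then have $0\le t-s\le t-t'=\delta_I(t)$.

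Otherwise $s(\xi)$ lies in the right half of $I$ for $\xi\ge1$. Set $D(\xi)=t''-s(\xi)$. If $D(j+1)\ge D(j)/2$ for some integer $1\le j\le d(N+1)+1$, take $g=1_{[j,j+1]}$ and $t_*=s(j+1)$. The points contributing to \eqref{mom} then satisfy
$$0\le t-s\le D(j)-D(j+1)\le D(j+1)\le\delta_I(t).$$

In the remaining case, consider the unit intervals $B_j=[1+j(N+1),2+j(N+1)]$, $0\le j\le d$. For any choice of $\xi_j\in B_j$, the numbers $D_j=D(\xi_j)$ satisfy $0\le D_{j+1}<2^{-N}D_j$. The Lagrange weights
$$L_j=\prod_{k\ne j}\frac{D_k}{D_k-D_j}$$
satisfy $\sum_jL_jP(D_j)=P(0)$ for every polynomial $P$ of degree at most $d$. The factors with $k<j$ lie in $[1,2]$, and those with $k>j$ have modulus at most $2^{1-N}$. Hence $1\le L_d\le2^d$, and $|L_j|\le2^{d-N}$ for $j<d$.

Define $g(\xi_j)$ on $B_j$ as the average of $L_j$ over the other variables $\xi_k\in B_k$. Put $g=0$ elsewhere and $t_*=t''$. Then $g$ has the required bounds, $\int|g|\le C_d-1$, and $\int P(D(\xi))g(\xi)\,d\xi=P(0)$. In particular $\int g=1$. For $t$ in the left half of $I$, the integral in \eqref{mom} is zero. For $t$ in the right half, $t-s(\xi)=D(\xi)-\delta_I(t)$, so that
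$$\int_I(t-s)^l\vartheta\,dm=(-\delta_I(t))^l.$$
The part $s>t$ of this integral has modulus at most $(C_d-1)\delta_I(t)^l$, and \eqref{mom} follows.
\end{proof}

\section{Spectra that allow output stabilization}\label{s3}

We begin with a single unknown gain. The proof combines Theorem~\ref{CSthm} with the classical idea of alternating observation and control (see, e.g., \cite{Coron}).

\begin{prop}\label{one}
Assume that the eigenvalues of $A$ have non-positive real part, and let $0<\mu\le T$. Then some controller stabilizes \eqref{sys} over $\G(T,\mu)\times\{1\}$, and some controller stabilizes it over $\{1\}\times\G(T,\mu)$.
\end{prop}
\begin{proof}
Let $h=T/N$ with $N$ a large integer. Let $\chi$ be $h$-periodic, equal to $0$ on a gap of length $h\mu/(2T)$ in each period $[jh,(j+1)h)$ and to $1$ elsewhere. Multiplication by $\chi$ maps $\G(T,\mu)$ into $\G(T,\mu/2)$.

If $\beta\equiv1$, take $K$ from Theorem~\ref{CSthm} for $(T,\mu/2)$ and put the gap at the beginning of the period. On the gap, apply $u=0$ and recover $x(jh)$ from $y$ by observability. On the rest of the period, apply $u=-K^Tx(jh)$. Set $F=A-\chi\al bK^T$.

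If $\al\equiv1$, take $K$ from Theorem~\ref{CSthm} for the pair $(A^T,c)$ and $(T,\mu/2)$, and put the gap at the end. Before the gap, apply $u=0$ and record the integral $Y$ of $y$. On the gap, apply $Y$ times a fixed bounded control steering $0$ to $-K$. Set $F=A-\chi\beta Kc^T$.

In both cases the transition matrix $\Phi$ of $\dot x=Fx$ satisfies the bound of Theorem~\ref{CSthm}, with constants independent of $h$. In the second case this is because $\Phi(t,s)^T$ is a transition matrix for the pair $(A^T,c)$ and the signal $(\chi\beta)(t-\cdot)$, which lies in $\G(T,\mu/2)$ once extended by $1$ after time $t$. Expanding to first order gives
$$x((j+1)h)=\big(\Phi((j+1)h,jh)+O(h^2)\big)x(jh),$$
uniformly in $j$ and in the signal. By the discrete Gronwall lemma, $\|x(jh)\|\le Ce^{-(\gamma-O(h))jh}\|x(0)\|$. Fix $h$ small. On each period, $\|x\|+|u|$ is then bounded by a constant times $\|x(jh)\|$.
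\end{proof}

With two unknown gains, the state can be neither measured nor moved exactly. A double integrator can nevertheless be stabilized, because waiting reveals its velocity up to a bounded factor and a change of sign of the output locates its position.

\begin{thm}\label{pos}
Assume that the eigenvalues of $A$ have negative real part, except possibly for $0$, with multiplicity at most two. Then \eqref{sys} has a $(T,\mu)$-output stabilizer for all $0<\mu\le T$.
\end{thm}
\begin{proof}
If $A$ is Hurwitz, take $u=0$. Suppose that $0$ is a double eigenvalue. In suitable coordinates $x=(p,v,w)$, and after dividing $y$ by a constant,
$$\dot p=v,\qquad\dot v=\al u,\qquad\dot w=A_sw+\al b_su,\qquad y=\beta\,(p+c_2v+c_s^Tw),$$
with $A_s$ Hurwitz. (The coefficient of $p$ is nonzero by observability.)

The control will be constant on each window $[jT,(j+1)T)$ and determined by the output on earlier windows, so closed-loop solutions exist and are unique. Set $\rho=\mu/T$. The means $\bar\al,\bar\beta$ of the gains over any window lie in $[\rho,1]$. The mean of $y$ over a window is denoted by $Y$.

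We describe a routine which, started at a state $x_{\rm in}$, lasts a bounded number of windows, keeps $\|x\|+|u|\le C\|x_{\rm in}\|$, and ends with $\|x\|\le\|x_{\rm in}\|/2$. Repeating it proves the theorem. The routine depends on a small constant $\nu>0$.

\emph{Step 1: finding the scale.} Apply $u=0$ on one window and let $M$ be the mean of $|y|$. By Lemma~\ref{obs} with $S=T$ and $\kappa=\mu/2$, we have $C_0^{-1}\|x_{\rm in}\|\le M\le C_0\|x_{\rm in}\|$ for a constant $C_0$. If $M=0$, the routine ends. Otherwise measure $x,u,y$ in the unit $M$, so that $C_0^{-1}\le\|x_{\rm in}\|\le C_0$.

\emph{Step 2: braking.} Suppose that $\|x\|\le B$ for a known constant $B$. Apply $u=0$ on $L$ windows. On the last one, $Y=\bar\beta LTv+O(B)$, uniformly in $L$. On the next window apply $u=-Y/(LT^2)$. The new velocity is
$$v^+=(1-\bar\al\bar\beta)v+O(B/L).$$
For $L$ large in terms of $B$ and $\nu$, we get $|v^+|\le(1-\rho^2)|v|+\rho^2\nu/2$, and the new state is again bounded by a known constant. A fixed number of such operations gives $|v|\le\nu$. After a further fixed wait with $u=0$, we also have $\|w\|\le\nu$. At this point $|p|\le B_\nu$, for a constant $B_\nu$.

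\emph{Step 3: drifting to the origin.} Call a window with $u=0$ a test. Make one test and choose $\sigma=\pm1$ with $\sigma Y\ge0$. On the next window apply $u=-2\sigma\nu/\mu$, after which $\sigma v\le-\nu$. Then make tests until one gives $\sigma Y\le0$, and stop.

Throughout this step $|v|+\|w\|=O(\nu)$, with a constant independent of $\nu$. So each test gives $Y=\bar\beta(p+O(\nu))$, where $p$ is evaluated at the end of the test. Since $\sigma v\le-\nu$, the number of tests is $O(1+B_\nu/\nu)$. The last test gives $\sigma p\le O(\nu)$. The previous one, which ended at most two windows earlier, gives $\sigma p\ge-O(\nu)$. Hence the final state has norm $O(\nu)$, which is at most $1/(2C_0)$ for $\nu$ small.

If $0$ is a simple eigenvalue, then $x=(v,w)$ and $y=\beta(v+c_s^Tw)$. Use $u=-Y/T$ in Step~2, where the error now decays exponentially in $L$, and omit Step~3.
\end{proof}

\section{Obstructions to output stabilization}\label{s4}

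We now show that Theorem~\ref{pos} cannot be extended to any other spectrum.

\begin{thm}\label{neg}
Assume that $A$ has (a) an eigenvalue with positive real part, or (b) a nonzero imaginary eigenvalue, or (c) the eigenvalue $0$ with multiplicity at least three. Then for every $r\in(0,1)$ there are $T>0$, $\mu\in(0,rT]$ and $x_0\in\R^n$ with the following property. For every controller there are $\al\in\G(T,\mu)$ and $\beta\in\G(T,rT)$ for which the closed-loop solution from $x_0$ exists, is unique, and does not tend to zero.
\end{thm}

Together with Theorem~\ref{pos}, this gives the announced characterization.

\begin{cor}\label{char}
For a controllable and observable triple $(A,b,c)$, the following are equivalent.
\begin{enumerate}
\item For all $0<\mu\le T$ there is a $(T,\mu)$-output stabilizer.
\item For all $0<\mu\le T$ there is a controller for which every closed-loop solution with $\al,\beta\in\G(T,\mu)$ tends to zero.
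\item The eigenvalues of $A$ have negative real part, except possibly for $0$, with multiplicity at most two.
\end{enumerate}
\end{cor}

The rest of the section proves Theorem~\ref{neg}.

\subsection{Alternating signals}

Set $H=(1-r)/5$. The statement is invariant under a change of the unit of time, which multiplies $A$ and $b$ by a positive constant. The unit will be chosen in each case before any other constant. Fix a controller $\Gamma$. Neither $x_0$ nor any constant below depends on it.

Split each \emph{cycle} $[k,k+1)$, $k=0,1,\dots$, into a \emph{sensing phase} $[k,k+1-H)$ and an \emph{actuation phase} $[k+1-H,k+1)$. A \emph{$\mu$-run} is a closed-loop solution from $x_0$, over finitely or infinitely many cycles, whose gains take values in $[0,1]$ and satisfy on every cycle
\begin{align}
&\al=0\text{ on the sensing phase},&&\textstyle\int_k^{k+1}\al\ge\mu,\label{ca}\\
&\beta=0\text{ on the actuation phase},&&\textstyle\int_k^{k+1}\beta\ge1-4H.\label{cb}
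\end{align}
Fix an integer $T\ge1/H$. An interval of length $T$ contains $T-1$ full cycles, and $(T-1)(1-4H)\ge rT$. So the gains of an infinite $\mu$-run lie in $\G(T,\mu)$ and $\G(T,rT)$. Since $\mu$ can always be decreased, it suffices to find, for some $\mu>0$, an infinite $\mu$-run that does not tend to zero.

On a cycle, the output is determined by $x(k)$ and $\beta$. By causality, the control on this cycle is therefore determined before $\al$ is chosen on it. This has two consequences: the closed loop has exactly one solution, and we may choose $\al$ on each cycle as a function of $u$ on that cycle.

Take $\eta_0$ from Lemma~\ref{obs} with $S=1$ and $\kappa=H$. The \emph{default} sensor gain on the cycle $[k,k+1)$ equals $1-H$ at those times of the sensing phase where $|c^Tx(t)|\ge\eta_0\|x(k)\|$, and $0$ elsewhere. It is nonzero on a set of measure at least $1-2H$, so it satisfies \eqref{cb}.

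\begin{lemma}\label{sub}
There is $\eta>0$, depending only on $A,c,H$, with the following property. Consider a $\mu$-run on $[0,k_2]$ that uses the default $\beta$ after the integer time $k_0$. Let $\tilde\al$ take values in $[0,1]$, satisfy \eqref{ca}, and equal $\al$ on $[0,k_0]$. Let $\tilde x$ be the state produced from $x_0$ by $\tilde\al$ and the same function $u$. If
\begin{equation}\label{close}
\|\tilde x(k)-x(k)\|\le\eta\|x(k)\|\quad\text{for all integers }k_0\le k<k_2,
\end{equation}
then $\tilde x$ is also the state of a $\mu$-run on $[0,k_2]$, which agrees with the given one up to time $k_0$.
\end{lemma}
\begin{proof}
Choose $\eta$ with $\eta\max_{[0,1]}\|c^Te^{At}\|\le H\eta_0$. After time $k_0$, wherever $\beta\ne0$, we have $|c^T\tilde x-c^Tx|\le H|c^Tx|$. At these times set $\tilde\beta=\beta\,c^Tx/c^T\tilde x$, with $0/0=1$, so that $\tilde\beta\in[1-2H,1]$. Elsewhere set $\tilde\beta=\beta$. Then $\tilde\beta$ satisfies \eqref{cb} and $\tilde\beta c^T\tilde x=y$ on $[0,k_2]$. Hence $\Gamma$ returns the same $u$ there.
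\end{proof}

Note that \eqref{close} imposes nothing on $\tilde x(k_2)$.

We can already settle case (a). Choose the unit of time so that an eigenvalue $\lambda$ satisfies $|e^\lambda|\ge6$. By controllability there is a complex linear form $z$ of the state with $\dot z=\lambda z+\al u$. Start with $z\ne0$, use the default $\beta$, and let $\al$ be a constant $\theta\in\{1/2,1\}$ on each actuation phase. The two possible values $z_\theta$ of $z(k+1)$ satisfy $2z_{1/2}-z_1=e^\lambda z(k)$, so one of them has modulus at least $2|z(k)|$. Choosing it on every cycle gives an unbounded $(H/2)$-run.

\subsection{Nonzero imaginary eigenvalues}

In case (b), let $\om>0$ be the largest number such that $i\om$ is an eigenvalue, and let $d+1$ be its multiplicity. Choose the unit of time so that $(n+2)\pi/\om\le H$. Let $\Pi$ be the spectral projection of $A$ for $\{i\om,-i\om\}$. By controllability there are complex linear forms $z_1,\dots,z_{d+1}$, which are complex coordinates on the range of $\Pi$ and vanish on its kernel, such that
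$$\dot z_j=i\om z_j+z_{j+1}\quad(j\le d),\qquad\dot z_{d+1}=i\om z_{d+1}+\al u.$$

The idea is to let the control act mostly when it moves $z_{d+1}$ tangentially to a circle centered at $0$. An undetected tangential displacement increases $|z_{d+1}|$ to second order, and this will outweigh the small radial effect of the control. The next lemma provides such displacements without altering the other modes.

\begin{lemma}\label{window}
For every $\eps>0$ there is $\mu>0$ such that, for every $u\in L^1(0,n\pi/\om)$, there are a number $m_0\ge0$ and measurable functions $\al_\theta:[0,n\pi/\om]\to[0,1]$, $\theta\in[-1,1]$, with
$$\int\al_\theta\ge\mu,\qquad\int|\sin\om s|\,\al_0|u|\,ds\le\eps m_0,\qquad\int(\al_\theta-\al_0)u\,e^{-As}b\,ds=\theta m_0\Pi b.$$
\end{lemma}
\begin{proof}
By maximality of $\om$, the only eigenvalues $\lambda$ of $A$ with $e^{-\lambda\pi/\om}=-1$ are $\pm i\om$. So $\Pi$ is the spectral projection of $e^{-A\pi/\om}$ for $-1$, and hence a real polynomial of degree less than $n$ in this matrix. With $s_j=j\pi/\om$ for $0\le j<n$, we can thus write
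$$\Pi b=\sum_{j<n}q_je^{-As_j}b.$$
By controllability we can also pick $s_n,\dots,s_{2n-1}\in(0,\pi/\om)$ such that the vectors $e^{-As_j}b$, $j\ge n$, form a basis. Set $\kappa=1/(4\max_{j<n}|q_j|)$ and $\eps'=\min(1/2,\kappa\eps/(2n))$. Take $h\in(0,\eps'/\om]$ so small that the $2n$ intervals $[s_j,s_j+h]$ are disjoint.

Each $[s_j,s_j+h]$ contains a set $E_j$ of measure at least $h/2$ on which $\sigma_ju\ge0$, for some $\sigma_j=\pm1$. Let $M_j=\int_{E_j}|u|$ and $M=\min_jM_j$. If some $M_j$ is zero, take $\al_\theta=1_{E_j}$ and $m_0=0$. Otherwise set
$$v_j=M_j^{-1}\int_{E_j}|u|e^{-As}b\,ds=e^{-As_j}b+O(h),$$
where the error is uniform in $u$. For small $h$ there are $q_n,\dots,q_{2n-1}=O(h)$ with $\Pi b=\sum_{j<2n}q_jv_j$. Decrease $h$, independently of $u$, so that $\kappa|q_j|\le\eps'/2$ for $j\ge n$. Define $m_0=\kappa M$ and
$$\al_\theta=\sum_{j<2n}(a_j+\theta\kappa\sigma_jq_j)\frac M{M_j}1_{E_j},\qquad a_j=\begin{cases}1/2,&j<n,\\ \eps',&j\ge n.\end{cases}$$
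The coefficients in parentheses lie in $[\eps'/2,1]$. An index with $M_j=M$ gives $\int\al_\theta\ge\mu:=\eps'h/4$. The second integral in the statement is at most $nM(\om h+\eps')\le\eps m_0$. The third equals $\theta\kappa M\sum_jq_jv_j=\theta m_0\Pi b$.
\end{proof}

Set $Q=1+d(d+1)/2$ and $\kappa_d=2^{-d}/(4Q(d+1))$. Let $S_0\in(0,1]$ be a small constant, fixed below in terms of $A,b$ and $\eta$ only. Take $\mu$ from Lemma~\ref{window} with $\eps=\kappa_d^2S_0/2$.

Consider a $\mu$-run on $[0,k_0]$ with $z_{d+1}(k_0)\ne0$. We claim that it has either an infinite extension along which $|z_{d+1}|\ge|z_{d+1}(k_0)|/2$ after time $k_0$, or an extension to some integer time $k_2>k_0$ with $|z_{d+1}(k_2)|\ge|z_{d+1}(k_0)|$. Starting from any $x_0$ with $z_{d+1}\ne0$ and iterating then proves case (b).

Measure $x$ and $u$ in the unit $|z_{d+1}(k_0)|$. This only normalizes the estimates and requires no homogeneity of $\Gamma$. Put $\phi(t)=\om(t-k_0)+\arg z_{d+1}(k_0)$ and $\zeta_j=e^{-i\phi}z_j$. Then
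$$\dot\zeta_j=\zeta_{j+1}\quad(j\le d),\qquad\dot\zeta_{d+1}=e^{-i\phi}\al u,\qquad\zeta_{d+1}(k_0)=1.$$

We first build a reference extension, with the default $\beta$. On the cycle $[k,k+1)$, let $\tau_k$ be the first time of the actuation phase at which $e^{-i\phi}=i$. Apply Lemma~\ref{window} to $u(\tau_k+\cdot)$ and call $m_k$ the resulting number. Take $\al(\tau_k+\cdot)=\al_0$ on $[0,n\pi/\om]$ and $\al=0$ on the rest of the cycle. Let $m$ be the measure with an atom of mass $m_k$ at each $\tau_k$, $k\ge k_0$. Since $\Re\,e^{-i\phi(\tau_k+s)}=\sin\om s$,
\begin{equation}\label{radial}
\Re\,\zeta_{d+1}(t)\ge1-\eps\,m([k_0,k])\quad\text{for }k_0\le t\le k,\ k\text{ an integer}.
\end{equation}
Now keep $u$ fixed and replace $\al_0$ by $\al_{\theta(\tau_k)}$ on each cycle, where $|\theta|\le1$. At integer times $\tilde x-x$ lies in the range of $\Pi$, and
\begin{equation}\label{lateral}
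\tilde\zeta_{d+1-l}(k)-\zeta_{d+1-l}(k)=\frac i{l!}\int_{[k_0,k]}(k-s)^l\theta(s)\,dm(s),\qquad0\le l\le d.
\end{equation}

If $m([k_0,k])<S_0$ for all $k$, then \eqref{radial} gives the first alternative of the claim. Otherwise let $k_1$ be the first integer with $S:=m([k_0,k_1])\ge S_0$. We find an integer $k_2\in(k_0,k_1]$ and a function $\theta$ such that both $\theta$ and $-\theta$ satisfy \eqref{close}, and
\begin{equation}\label{gain}
\int_{[k_0,k_2]}\theta\,dm\ge\kappa_dS.
\end{equation}

\medskip\noindent{\bf The case $S>2S_0$.} The last atom has mass at least $S/2$. Take $\theta=1$ there, $\theta=0$ elsewhere, and $k_2=k_1$. The left-hand side of \eqref{close} vanishes.

\medskip\noindent{\bf The case $S\le2S_0$.} By \eqref{radial}, $f=\Re\,\zeta_1$ satisfies $f^{(d)}\ge1/2$ on $[k_0,k_1]$. By Rolle's theorem, the zeros of $f,\dots,f^{(d-1)}$ cut $[k_0,k_1]$ into at most $Q$ closed intervals. One of them, $I$, has $m(I)\ge S_0/Q$. Lemma~\ref{low} gives
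$$\|x(t)\|\ge C^{-1}(1+\delta_I(t))^d\quad\text{on }I,$$
where $C$ denotes constants depending only on $A$ and $b$.

Apply Lemma~\ref{hide} with $N=1$ to $m/\nu$ on $I$, where $\nu=S_0/(2Q(d+1))$. Take $\theta=2^{-d}\vartheta$ on $I$, $\theta=0$ elsewhere, and $k_2=\lceil t_*\rceil$. Then $\int\theta\,dm=2^{-d}\nu\ge\kappa_dS$. An integer $k<k_2$ either precedes $I$, and then $\tilde x(k)=x(k)$, or lies in $I$ before $t_*$. In the latter case \eqref{mom} and \eqref{lateral} give
$$\|\tilde x(k)-x(k)\|\le CS_0(1+\delta_I(k))^d.$$
So \eqref{close} holds if $C^2S_0\le\eta$, and this fixes $S_0$.

\medskip
By \eqref{lateral} with $l=0$, the modifications $\pm\theta$ leave $\Re\,\zeta_{d+1}(k_2)$ unchanged. By \eqref{gain}, one of them gives $|\Im\,\tilde\zeta_{d+1}(k_2)|\ge\kappa_dS$. For this one, \eqref{radial} and the inequality $a^2\ge2a-1$ yield
$$|\tilde\zeta_{d+1}(k_2)|^2\ge1-2\eps S+\kappa_d^2S^2\ge1.$$
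Lemma~\ref{sub} turns $\tilde x$ into a $\mu$-run. This proves the claim, and case (b).

\subsection{A zero eigenvalue of multiplicity at least three}

It remains to treat (c) when neither (a) nor (b) holds. In suitable coordinates,
$$\dot x_j=x_{j+1}\quad(j\le d),\qquad\dot x_{d+1}=\al u,\qquad\dot w=A_sw+\al b_su,$$
with $d\ge2$ and $A_s$ Hurwitz. There is no tangential direction here. Instead we keep $\al$ very small, so that the controller must use large controls to have any effect, and then let a part of these controls through with a much larger gain.

Write $(p,v,a)=(x_{d-1},x_d,x_{d+1})$ and set
$$\Delta=v^2-2ap,\qquad W=|a|\max\big(|a|,|v|,\sqrt{|\Delta|}\big),\qquad\psi=\max\big(|v|,\sqrt{|p|}\big).$$
Then $\dot\Delta=-2p\al u$, so $a$ and $\Delta$ are conserved by the free motion. Put $K_0=204$, and call a state \emph{good} if $a\ne0$ and
$$av\ge0\qquad\text{or}\qquad|v|\le K_0\max\big(|a|,\sqrt{|\Delta|}\big).$$
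Goodness is invariant under multiplication by nonzero reals, and $W$ is continuous and homogeneous of degree two. The next lemma says that one of two large impulses leads to a good state with large $W$.

\begin{lemma}\label{kick}
Let $(p,v,a)$ satisfy $|a|\le3/2$. Let $|\Lambda|\ge3$, $D\ge1$, $|v_1|\le D$ and $|p_1|\le D^2$. Assume that $D=1$ or $\psi\ge100|\Lambda|D$. Then, for some $\lambda\in\{\Lambda,2\Lambda\}$, the point $(p',v',a')=(p,v,a)+\lambda(p_1,v_1,1)$ is good and satisfies $W'\ge|\Lambda|\max(1,\psi)/400$.
\end{lemma}
\begin{proof}
For both values of $\lambda$, $|\Lambda|/2\le|a'|\le3|\Lambda|$. If $D=1$ and $\psi<100|\Lambda|$, then $|v'|\le102|\Lambda|\le K_0|a'|$ and $W'\ge\Lambda^2/4$, which suffices.

Otherwise $\psi\ge100|\Lambda|D$. Let $g(\lambda)=v^2-2(a+\lambda)p$ and $G=\max(|g(\Lambda)|,|g(2\Lambda)|)$. From $g(\Lambda)-g(2\Lambda)=2\Lambda p$ we get $|\Lambda p|\le G$, and then $v^2\le G+3|\Lambda p|\le4G$. Hence $G\ge\psi^2/4$. Choose $\lambda$ with $|g(\lambda)|=G$. Since $|v'-v|\le\psi/50$,
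$$|\Delta'-g(\lambda)|\le|v'^2-v^2|+2|a'\lambda p_1|\le\tfrac{3}{50}\psi^2+12\cdot10^{-4}\psi^2.$$
So $|\Delta'|\ge\psi^2/9$. Therefore $|v'|\le2\psi\le6\sqrt{|\Delta'|}$ and $W'\ge|\Lambda|\psi/6$.
\end{proof}

We claim that, for some $\mu>0$, every finite $\mu$-run ending at a good state has a finite extension ending at a good state where $W$ is at least twice as large. Starting from a good $x_0$ and iterating then gives an unbounded $\mu$-run.

Shift time so that the given run ends at $0$, and divide $x$ and $u$ by $a(0)$, so that $a(0)=1$. Let $R=W(x(0))\ge1$ and $k_*=\lceil8R\rceil\le9R$. Then $|v(0)|\le R$ and $|p(0)|\le R^2$. Fix the absolute constants
$$\eps=\frac1{1100K_0^2},\qquad\kappa=\frac1{4K_0},\qquad\Lambda_0=\frac{800}\kappa.$$
For any input and any $t\le k_*$ with $\int_0^t|\al u|\le2\eps$, integration gives
\begin{equation}\label{free}
|a(t)-1|\le2\eps,\quad|v(t)|\le15R,\quad|p(t)|\le136R^2,\quad|\Delta(t)-\Delta(0)|\le544\,\eps R^2.
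\end{equation}
Under the same conditions,
\begin{equation}\label{nondeg}
\max(1,\psi(t))\ge\kappa R.
\end{equation}
This is obvious if $R\le K_0$. If $R>K_0$, goodness implies that $v(0)=R$ or $|\Delta(0)|\ge R^2/K_0^2$. In the first case $v(t)\ge R$. In the second, \eqref{free} gives $4\psi(t)^2\ge|\Delta(t)|\ge R^2/(2K_0^2)$. This proves \eqref{nondeg}.

Three more constants will be chosen, in this order: a small $\ell>0$, a large integer $N$, and a small $\al_*\in(0,1/2]$. They depend only on $A,b$ and $\eta$. We set $\mu=\al_*H/4$.

The reference extension uses the default $\beta$. In the actuation phase of $[k,k+1)$, choose a set $E_k$ of measure at least $H/2$ on which $u$ does not change sign, and take $\al=\al_*1_{E_k}$ on this cycle. Let $m$ be the measure $\al|u|\,dt$.

If $m([0,k_*])<\eps$, then $a(k_*)\ge1/2$ and $v(k_*)\ge-R+8(1-2\eps)R\ge6R$. The state at time $k_*$ is good and has $W\ge3R$, as required. Otherwise let $k_1\le k_*$ be the first integer with $m([0,k_1])\ge\eps$.

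\medskip\noindent{\bf The case where some cycle $[k,k+1)$ with $k<k_1$ has mass at least $\eps\ell/9$.}
Let $(p,v,a)$ be the point that would be reached at time $k+1$ with $\al=0$ on this cycle. Since $m([0,k])<\eps$, it satisfies \eqref{free} and \eqref{nondeg}. Taking $\al=\frac12 1_{E_k}$ or $\al=1_{E_k}$ adds $\lambda(p_1,v_1,1)$ to it, with $\lambda=\Lambda$ or $2\Lambda$ and $\Lambda=\frac12\int_{E_k}u$. Here $|p_1|,|v_1|\le1$, because $u$ does not change sign on $E_k$. Moreover $|\Lambda|\ge\eps\ell/(18\al_*)\ge\Lambda_0$ for $\al_*$ small. Both choices give $\mu$-runs up to time $k+1$. By Lemma~\ref{kick} with $D=1$, one of them ends at a good state with $W\ge\Lambda_0\kappa R/400=2R$.

\medskip\noindent{\bf The case where all these cycles have mass less than $\eps\ell/9$.}
Then $m([0,k_1])\le2\eps$ and $k_1>9/\ell$, whence $\ell R>1$. We require $\ell\le\kappa^2/30$. Then $\kappa R>1$, and \eqref{nondeg} gives $\psi\ge\kappa R$ on $[0,k_1]$.

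Cut $[0,k_1]$ at the multiples of $\ell R$ and at the zeros of $x_1,\dots,x_d$. Since $a>0$, Rolle's theorem shows that there are at most $Q=\lceil9/\ell\rceil+d(d+1)/2$ pieces. By \eqref{free}, on each piece $I$ either $|v|\ge\kappa R/2$ throughout or $|p|\ge\kappa^2R^2/2$ throughout. Apply Lemma~\ref{low} to $f=x_1$, with $j=d-1$ or $j=d-2$ respectively. Since $1+\delta_I\le2\ell R$, in both cases
\begin{equation}\label{big}
\|x(t)\|\ge\frac{(1+\delta_I(t))^d}{C\ell}\quad\text{on }I,
\end{equation}
where $C$ again denotes constants depending only on $A$ and $b$.

Choose a piece $I$ and a sign $\sigma$ such that $I_\sigma=I\cap\{\sigma u>0\}$ has $m(I_\sigma)\ge\eps/(2Q)$. Set
$$\nu=\frac\eps{2Q\,(d(N+1)+2)},$$
and apply Lemma~\ref{hide} on $I$ to the measure $m'=\nu^{-1}m|_{I_\sigma}$. For $\lambda\in\{\sigma\Lambda_0,2\sigma\Lambda_0\}$, define
$$\tilde\al=\Big(1+\frac{|\lambda|\vartheta}\nu\Big)\al\ \text{ on }I_\sigma,\qquad\tilde\al=\al\ \text{ elsewhere},$$
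so that $(\tilde\al-\al)u\,dt=\lambda\vartheta\,dm'$. As $1/\nu$ grows only linearly in $N$, we can fix $N$ with $2\Lambda_02^{d-N}/\nu\le1/2$. We then take $\al_*$ with $\al_*(1+2^{d+1}\Lambda_0/\nu)\le1$. Thus $\al/2\le\tilde\al\le1$, and $\tilde\al$ satisfies \eqref{ca}.

Let $k_2=\lceil t_*\rceil\le k_1$. An integer $k<k_2$ either precedes $I$, and then $\tilde x(k)=x(k)$, or lies in $I$ before $t_*$. In the latter case
$$\|\tilde x(k)-x(k)\|\le C\Lambda_0(1+\delta_I(k))^d.$$
Indeed, \eqref{mom} controls the coordinates $x_j$, and the bound $\int|\vartheta|\,dm'\le C_d$ controls $w$ because $A_s$ is Hurwitz. By \eqref{big}, condition \eqref{close} holds if $C^2\Lambda_0\ell\le\eta$. Lemma~\ref{sub} then shows that both values of $\lambda$ give $\mu$-runs up to time $k_2$.

At time $k_2$, the modification adds $\lambda(p_1,v_1,1)$ to $(p,v,a)$, where
$$v_1=\int(k_2-s)\vartheta\,dm',\qquad p_1=\frac12\int(k_2-s)^2\vartheta\,dm'.$$
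On the support of $\vartheta$ we have $0\le k_2-s\le2\ell R$. So $|v_1|\le D$ and $|p_1|\le D^2$ with $D=2C_d\ell R\ge1$. If $200C_d\Lambda_0\ell\le\kappa$, then $\psi(k_2)\ge100\Lambda_0D$. By Lemma~\ref{kick}, one of the two runs ends at a good state with $W\ge2R$.

\medskip
The three conditions on $\ell$ involve neither $N$ nor $\al_*$, and the condition on $N$ does not involve $\al_*$. None of the conditions involves $R$. The claim follows, and Theorem~\ref{neg} is proved.\qed

\begin{rmk}
When the eigenvalues of $A$ have non-positive real part, the value $r=1$ is excluded from Theorem~\ref{neg} by Proposition~\ref{one}. For the oscillator and the triple integrator, then, a perfect sensor is compatible with every class of PE actuator gains, but no guaranteed mean $r<1$ for the sensor is enough for all $T$ and $\mu$.
\end{rmk}

\section{Open problems}\label{s5}

\begin{problem}
The stabilizer of Theorem~\ref{pos} for the double integrator is nonlinear, since it stops at a change of sign of the output. Is there, for all $T$ and $\mu$, a linear one, possibly time-varying?
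\end{problem}

\begin{problem}
Our argument for the oscillator needs $\om T$ large and $\mu/T$ small. What is the exact region of the parameters $(\om T,\mu/T)$ in which an output stabilizer exists? Does it contain all ratios $\mu/T$ when $\om T$ is small?
\end{problem}

\begin{problem}
The gains constructed in Section~\ref{s4} have disjoint supports. Which triples can be stabilized for all $T$ and $\mu$ if the product $\al\beta$ is required to lie in $\G(T,\mu)$? The answer differs from Corollary~\ref{char}: when $A$ is skew-symmetric and $c=b$, the feedback $u=-y$ is then stabilizing by \cite{CCLS}.
\end{problem}

\begin{problem}
What replaces Corollary~\ref{char} for several inputs and outputs? Lemma~\ref{sub} uses that $y$ is scalar. A vector output multiplied by a scalar gain still reveals its direction exactly.
\end{problem}

\end{document}
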